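# SQUASK: Storing the Frequent $k$-mers of All Lengths in Optimal Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many analyses of sequencing data depend only on the frequent $k$-mers, and are therefore run on a small representative of the dataset, such as a sample of its reads. We determine how small a representative can be if it must serve every value of $k$. Over any fixed alphabet, $\Theta(1/\sqrt{\theta\varepsilon})$ bits are necessary and sufficient to recover, within $\varepsilon$, the frequency of every string of frequency at least $\theta$, under mild conditions on the read length. In particular, in a dataset of $t$ letters, the *exact* counts of all strings that occur at least $\tau$ times take $\Theta(t/\sqrt\tau)$ bits. The upper bound is attained by SQUASK, a deterministic index that answers a query of length $k$ in time $O(k+\log^2 t)$. It rests on a structural fact: for every $\lambda$, each dataset has a miniature of at most $t/\lambda$ letters in which the count of every string equals its original count divided by $\lambda$ and rounded down.

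**Keywords:** $k$-mer analysis; frequent $k$-mers; text indexing; space lower bounds

## 1 Introduction

The substrings of length $k$ of a dataset of reads, called $k$-mers, are the basic features of alignment-free sequence analysis. A complete table of their counts is very large, and it is tied to one value of $k$. Tasks such as comparing metagenomes by abundance, or finding the $k$-mers that discriminate between two datasets, use only the *frequent* $k$-mers.

This led Santoro, Pellegrina and Vandin [1] to propose replacing a dataset with a small representative, which can be stored and analyzed in its place. Their algorithm SPRISS obtains the representative by sampling reads. It comes with probabilistic guarantees for a given $k$, frequency threshold $\theta$ and accuracy $\varepsilon$.

Their proposal raises a question that does not depend on sampling: *how large must a representative be?* A stored representative should not commit its user to one $k$, so we ask that it serve all lengths at once. There can be $1/\theta$ frequent $k$-mers for each $k$, each with its own letters and count. These strings overlap, however, and their counts constrain one another. The problem is to measure how much freedom remains.

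### 1.1 Our Contributions

Let $t$ be the number of letters in the dataset and $\sigma$ the size of the alphabet.

- We prove that every dataset has a *miniature* of at most $1/\varepsilon$ letters, which gives the frequencies of all strings, rounded down to multiples of $\varepsilon$ (Proposition 1). For DNA reads much shorter than $1/\varepsilon$, it takes $(4+o(1))/\varepsilon$ bits.
- We prove that the exact counts of all strings with at least $\tau$ occurrences can be stored in $O((t/\tau)\log\sigma+t/\sqrt\tau)$ bits (Proposition 4). As far as we know, no worst-case bound of $o(t)$ bits was known for general $\tau\to\infty$.
- We present SQUASK, a **SQUA**re-root **S**ummary of frequent $\boldsymbol k$-mers. It takes $O(\log\sigma/\sqrt{\theta\varepsilon})$ bits when the read length is polynomial in $1/\theta$, and it answers queries without decompression (Proposition 6).
- We prove a lower bound of $\Omega(\theta^{-1}\log\sigma+1/\sqrt{\theta\varepsilon})$ bits for representatives of any kind (Proposition 7). Hence SQUASK is optimal on every fixed alphabet, and our bound for exact counts is optimal on all alphabets.

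### 1.2 Related Works

SAKEIMA [2] and SPRISS [1] approximate the frequent $k$-mers of one length by sampling occurrences and reads, respectively. Their aim is to process only part of the data. Ours is to minimize what is kept, and we read all of the data.

The closest work is by Orlandi and Venturini [3], who study two problems on a text of length $t$.

The first is to estimate all substring counts within an additive error $\lambda$. They prove a lower bound of $\Omega((t/\lambda)\log\sigma)$ bits. They also give an index of $O((t/\lambda)\log(\sigma\lambda)+\sigma\log t)$ bits, whose leading term is optimal when $\log\lambda=O(\log\sigma)$.

The second is to count exactly the strings with at least $\tau$ occurrences. Here their space is at least proportional to the number of nodes of the pruned suffix tree, which can be $\Theta(t)$ for every $\tau\le t/2$.

These problems are the two ends of our trade-off. For the first we remove the factor $\log\lambda$ whenever $\lambda\le t^{1-\Omega(1)}$. For the second we find the optimal worst-case space.

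Recent indexes [4, 5] precompute answers for frequent substrings, but they also serve rare ones and are at least as large as the text. Spectrum-preserving string sets [6] and masked superstrings [7] use overlaps to store a set of $k$-mers for one $k$. He, Kari and Millan Arias [8] build a synthetic sequence that approximates a $k$-mer distribution, again for one $k$.

Several of our tools have classical sources. The cycles of the miniature are related to the cycle covers used for shortest superstrings [9] and to the extended Burrows–Wheeler transform [10]. The unary coding of lengths that drop by at most one is due to Sadakane [11]. We also use the standard bound on integer partitions [12] and a constructive form of the entropy bound for convex functions [13].

## 2 Preliminaries

A dataset $\mathcal D$ is a bag of nonempty reads over an alphabet $\Sigma=\{0,\dots,\sigma-1\}$. It has $t$ letters in total, and each read has length at most $L$. We assume $2\le\sigma\le t$ and $L\le t$. A single text is a dataset with one read.

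The *support* $o(K)$ of a nonempty string $K$ is its number of occurrences in the reads, overlaps included. Its *frequency* is $o(K)/t$. Logarithms are in base 2, and running times refer to a word RAM with words of $\Omega(\log t)$ bits.

**Definition 1.** Let $1\le\lambda\le\tau\le t$ be integers, and fix a decoder that knows $\sigma,t,L,\tau,\lambda$. A *$(\tau,\lambda)$-summary* of $\mathcal D$ is a bit string from which the decoder, given a nonempty string $K$ of any length, returns either "infrequent" or an integer $\tilde o(K)$, so that:

- an integer is returned whenever $o(K)\ge\tau$;
- every integer returned satisfies $|\tilde o(K)-o(K)|<\lambda$.

For $\lambda=1$ the counts are exact. For $\lambda=\tau$ all supports are known within $\lambda$, by reading "infrequent" as 0. We write
$$\theta=\frac\tau t,\qquad \varepsilon=\frac\lambda t,\qquad M=\frac1\theta,\qquad R=\frac\theta\varepsilon,\qquad\text{so that}\qquad M\sqrt R=\frac1{\sqrt{\theta\varepsilon}}.$$

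In [1, 2], supports are divided by the number $t_k$ of $k$-mer positions. Given parameters $\varepsilon'<\theta'$ in that convention, take $\tau=\lceil\theta't/2\rceil$ and $\lambda=\lceil\varepsilon't/4\rceil$, and report the $k$-mers with $\tilde o(K)\ge(\theta'-\varepsilon'/2)t_k$. This is an $\varepsilon'$-approximation in the sense of [1, Definition 1], simultaneously for all $k$ with $t_k\ge t/2$. That range includes every $k$ up to half the average read length.

A *circular string* $z$ of length $p$ is a $p$-periodic sequence indexed by $\mathbb Z$, taken up to rotation. It is *primitive* if it has no smaller period. We write $z[i,j)$ for $z_i\cdots z_{j-1}$, which may wind around $z$ several times. We say that $K$ *occurs* in $z$ if $K=z[i,j)$ for some $i<j$.

## 3 Warm-Up: A Miniature of the Dataset

Ordinary reads are an expensive way to represent frequencies. Let $L$ be even, let a fraction $10\varepsilon$ of the reads be $\mathtt A^L$, and let the others be $\mathtt C^L$. Consider any bag of strings, sampled or synthetic, that has $t'$ letters and preserves all frequencies within $\varepsilon$. It must contain $\mathtt A^{L/2}$, whose frequency exceeds $5\varepsilon$. Its frequency of $\mathtt A$ is then at least $L/(2t')$ and at most $11\varepsilon$, so $t'\ge L/(22\varepsilon)$.

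The factor $L$ disappears if we allow circular strings and limit how far one may read from each position.

**Definition 2.** A *miniature* is a bag of circular strings in which each position $i$ has an integer *reach* $\rho(i)\ge1$, with $\rho(i+1)\ge\rho(i)-1$. Its *count* of a $k$-mer $K$ is the number of positions $i$, in all its strings $z$, such that $z[i,i+k)=K$ and $k\le\rho(i)$.

**Proposition 1.** *For every dataset and every integer $\lambda\ge1$, there is a miniature with at most $t/\lambda$ letters whose count of each nonempty string $K$ is exactly $\lfloor o(K)/\lambda\rfloor$.*

We call this a miniature *at scale $\lambda$*. For example, the reads $\mathtt{ACAC}$ and $\mathtt{CACA}$ have a miniature at scale 2 made of two copies of the circular string $\mathtt{AC}$, one with reaches 3 and one with reaches 1. Storing the reaches costs about two bits per letter.

**Proposition 2.** *Let $N=\lfloor t/\lambda\rfloor$. The function $K\mapsto\lfloor o(K)/\lambda\rfloor$ can be stored in $\big\lceil N(\log\sigma+2)+\log\binom{N+L}{L}\big\rceil$ bits.*

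The proofs are in Supplemental Material Section A. For DNA reads of length about 100 and $\varepsilon=2.5\cdot10^{-8}$, the smallest threshold used in [1], the bound is about 20 MB. This covers all $k$ together, whatever the size of the dataset.

## 4 A First Improvement: Exact Counts of the Frequent $k$-mers

Proposition 2 makes no use of the threshold, and for $\lambda=1$ it saves nothing. We now use miniatures only to *name* the frequent strings, and store their counts separately.

For each $h\ge0$ with $\tau_h=2^h\tau\le t$, let $M_h=t/\tau_h$. Take a miniature at scale $\tau_h$, forget its reaches, replace each circular string by its primitive root, and remove duplicates. Call the resulting set $\mathcal Z_h$. It has at most $M_h$ letters, and every string of support at least $\tau_h$ occurs in one of its members.

Let $\mathcal Z=\bigcup_h\mathcal Z_h$. The *level* of $z\in\mathcal Z$ is the largest $h$ with $z\in\mathcal Z_h$. A *best match* of $K$ is an occurrence of $K$ in a member of $\mathcal Z$ of the highest possible level. By construction,
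$$\begin{aligned}&\text{if $K$ has no match, then } o(K)<\tau;\\ &\text{if its best match has level $h$, then } o(K)<2\tau_h.\end{aligned}\tag{1}$$

So for each $z$ of level $h$, it is enough to store those supports of its substrings that are below $2\tau_h$. These supports turn out to count intervals on a line.

**Definition 3.** An *interval system* of period $P$ gives a weight $\mu(a,b)\ge0$ to each integer interval $[a,b]$, with $\mu(a+P,b+P)=\mu(a,b)$ and with weight zero on all sufficiently long intervals. The interval $[a,b]$ has *span* $b-a$ and *length* $b-a+1$. The *containment function* of the system is
$$G(x,y)=\sum_{a\le x,\ b\ge y}\mu(a,b)\qquad(x\le y),$$
and its *load* is $\max_xG(x,x)$.

**Proposition 3.** *Let $z$ be a circular string of length $p$, and let $T\ge1$. There are maps $\alpha,\beta:\mathbb Z\to\mathbb Z$ and an interval system with period $2p$, integer weights, load less than $T$ and lengths at most $2L$, such that*
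$$o(z[i,j))=G(\alpha(i),\beta(j))\qquad\text{whenever } o(z[i,j))<T.$$
*The maps can be stored in $O(p+\log L)$ bits and evaluated in constant time.*

The square root now has a simple explanation. Double counting gives
$$\sum_{0\le a<P}\ \sum_{b\ge a}\mu(a,b)\,(b-a+1)=\sum_{0\le x<P}G(x,x)\le P\cdot\text{load}.\tag{2}$$
An integer system of load at most $T$ is therefore a partition of an integer at most $PT$ into parts of $P$ colors. There are only $2^{O(P\sqrt T)}$ such partitions. Summing over the levels gives the following result (see Supplemental Material Section B).

**Proposition 4.** *For all $\sigma$, $L$ and $\tau$, every dataset has a $(\tau,1)$-summary of $O\big((t/\tau)\log\sigma+t/\sqrt\tau\big)$ bits.*

## 5 SQUASK: A Square-Root Summary of Frequent $k$-mers

The counting argument supports no fast queries, and it does not benefit from a tolerance $\lambda>1$. Dividing the weights by $\lambda$ lowers the load, but it makes the weights fractional. Rounding them one at a time would let the errors add up. We use instead the following structure, which approximates the containment function directly.

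**Proposition 5.** *Consider an interval system with period $P$, real weights, lengths at most $\Lambda$ and load at most $Q^2$, where $Q\ge2$ is an integer. There is a table of*
$$O\big(Q\,(P+\log(2+\Lambda/Q))\big)$$
*bits that returns any value $G(x,y)$ with error at most 4, in time $O(\log^2(PQ\Lambda))$.*

The table stores short queries individually. It rounds longer queries to a grid that becomes coarser with their span, and it stores two monotone corrections for the rounding. By (2), long intervals have little total weight, so the corrections are cheap.

SQUASK consists of an index that finds best matches in $\mathcal Z$, together with one record for each $z\in\mathcal Z$. If $z$ has level $h$, we apply Proposition 3 with $T=2\tau_h$ and multiply the weights by $16/\lambda$. The record holds the maps $\alpha_z,\beta_z$ and the table of Proposition 5 for the scaled system.

> **Algorithm 1: SQUASK query**
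>
> **Data:** a string $K$ of length $k$. **Result:** "infrequent", or $\tilde o(K)$.
>
> 1. If $K$ occurs in no member of $\mathcal Z$, return "infrequent".
> 2. Find a best match $K=z[i,i+k)$.
> 3. Let $v$ be the answer of the table of $z$ at $(\alpha_z(i),\beta_z(i+k))$.
> 4. Return the integer nearest to $\lambda v/16$.

Our main upper bound follows. Propositions 5 and 6 are proved in Supplemental Material Section C.

**Proposition 6.** *For every dataset and all $1\le\lambda\le\tau\le t$, SQUASK is a $(\tau,\lambda)$-summary of*
$$O\!\left(\frac{\Gamma\log\sigma}{\sqrt{\theta\varepsilon}}\right)\text{ bits},\qquad\text{where}\quad\Gamma=1+\frac{\log(2+L/\sqrt R)}{\log 2M}.$$
*It is built deterministically in polynomial time, and it answers a query of length $k$ in time $O(k\log\sigma+\log^2t)$.*

Note that $\Gamma=O(1)$ whenever $L\le\sqrt R\,M^{O(1)}$. In sequencing data, $L$ is usually far below $M$.

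## 6 Optimality of SQUASK

The next bound applies to any representation, including a compressed sample of reads.

**Proposition 7.** *Let $M\ge642$ and $L\ge2\log M+8\sqrt R$. For every decoder there is a dataset whose $(\tau,\lambda)$-summaries all have*
$$\Omega\!\left(\frac{\log\sigma}{\theta}+\frac1{\sqrt{\theta\varepsilon}}\right)\text{ bits}.$$

The first term is the cost of naming the frequent strings, and it follows the argument of [3]. For the second term we build binary datasets in which $\Omega(M\sqrt R)$ frequent strings can have their supports changed by $2\lambda$ independently of one another (Supplemental Material Section D).

Under the hypotheses of Proposition 7, the optimal worst-case size of a summary is therefore as follows.

| Guarantee | Further conditions | Optimal number of bits |
|---|---|---|
| Error $\varepsilon$ above threshold $\theta$ | fixed $\sigma$, $\ \Gamma=O(1)$ | $\Theta(1/\sqrt{\theta\varepsilon})$ |
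| Error $\varepsilon$ for all strings | $\Gamma=O(1)$ | $\Theta(\varepsilon^{-1}\log\sigma)$ |
| Exact counts above support $\tau$ | none | $\Theta((t/\tau)\log\sigma+t/\sqrt\tau)$ |

The square root is the price of serving all lengths. For a single $k$, one can store $\mathcal Z_0$, mark one occurrence of each frequent $k$-mer, and list the values $\lfloor o(K)/\lambda\rfloor$. There are at most $M$ such values and their sum is at most $MR$, so $O(M\log(\sigma R))$ bits suffice.

## 7 Conclusions

We determined, up to constant factors on fixed alphabets, how much information the frequent $k$-mers of all lengths carry. We also gave an index of that size with fast queries. The answer is the geometric mean of $1/\theta$ and $1/\varepsilon$.

Our results are theoretical, and we have not optimized the constants outside Proposition 2. The space bounds concern the finished summary, not the memory used to build it. A gap remains for growing alphabets at intermediate tolerances, and for approximate counts when $\Gamma$ is unbounded.

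# Supplemental Material

## A Analysis of the Miniature

**Proof of Proposition 1.** Let $g(K)=\lfloor o(K)/\lambda\rfloor$. An occurrence of $K$ has at most one letter immediately on each side, and $\lfloor u\rfloor+\lfloor v\rfloor\le\lfloor u+v\rfloor$. Hence, for nonempty $K$,
$$\sum_{a\in\Sigma}g(Ka)\le g(K),\qquad\sum_{a\in\Sigma}g(aK)\le g(K).\tag{3}$$

Let $X$ be the bag containing $g(K)-\sum_ag(Ka)$ copies of each nonempty string $K$. We treat the copies as distinct elements. By downward induction on $|K|$, exactly $g(K)$ elements of $X$ have prefix $K$. In particular, $|X|=\sum_ag(a)\le t/\lambda$.

The *tail* of a string is obtained by deleting its first letter. For every string $y$,
$$\#\{x\in X:\ y\text{ is a prefix of the tail of }x\}\ \le\ \#\{x\in X:\ y\text{ is a prefix of }x\}.\tag{4}$$
For empty $y$, both sides equal $|X|$. For nonempty $y$, this is the second inequality in (3).

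We construct a permutation $\pi$ of $X$ such that the tail of $x$ is a prefix of $\pi(x)$. Process the elements by nonincreasing length. Let $x$ be the current element and $y$ its tail.

Suppose an element $u$ with prefix $y$ has already been chosen as $\pi(x')$. The tail of $x'$ is a prefix of $u$ and is at least as long as $y$, so it has prefix $y$. Thus $x'$ is counted on the left of (4). So is $x$, which has no image yet. Some element with prefix $y$ is therefore unused, and we take it as $\pi(x)$.

Turn each cycle of $\pi$ into a circular string, giving position $x$ the first letter of $x$ and the reach $|x|$. Since $|\pi(x)|\ge|x|-1$, this is a miniature.

Number letters from 0. For $1\le i<|x|$, letter $i$ of $x$ equals letter $i-1$ of $\pi(x)$, and hence, by induction, the first letter of $\pi^i(x)$. So reading from position $x$ up to its reach spells exactly $x$. The count of $K$ is thus the number of elements of $X$ with prefix $K$, which is $g(K)$. ∎

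**Proof of Proposition 2.** In the miniature just built, all reaches lie in $[1,L]$. After the letter at each position $i$, insert $\rho(i+1)-\rho(i)+1$ copies of a new symbol $+$. Each resulting circular word has as many plus signs as letters. Together with its minimum reach, it determines the original string and all its reaches.

If such a word is a proper power, replace it by the corresponding number of copies of its primitive root. The root also has as many plus signs as letters. The reaches therefore repeat with the root, and no count changes.

Group the words by their minimum reach $b\in[1,L]$, and let group $b$ have $N_b$ letters of $\Sigma$. Since $\sum_bN_b\le N$, there are at most $\binom{N+L}L$ choices of $(N_1,\dots,N_L)$.

Every word factors uniquely into a nonincreasing sequence of Lyndon words [14]. So bags of primitive circular words of total length $n$ are in bijection with words of length $n$. Encode each group in this way and concatenate the results. We obtain a word with $N'\le N$ letters and $N'$ plus signs, for which there are $\binom{2N'}{N'}\sigma^{N'}\le(4\sigma)^N$ choices. Hence at most $\binom{N+L}L(4\sigma)^N$ functions can arise. ∎

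## B Analysis of the First Improvement

**Proof of Proposition 3.** For $i<j$, let $F(i,j)=o(z[i,j))$ and
$$\nu(i,j)=F(i,j)-F(i-1,j)-F(i,j+1)+F(i-1,j+1).$$
By inclusion–exclusion, $\nu(i,j)$ counts the occurrences of $z[i,j)$ in $\mathcal D$ that are neither preceded by $z_{i-1}$ nor followed by $z_j$. It is thus a nonnegative integer. Since $F$ vanishes for $j-i>L$, telescoping gives
$$F(i,j)=\sum_{i'\le i,\ j'\ge j}\nu(i',j').\tag{5}$$

Let $\mathcal U=\{(i,j):i<j,\ F(i,j)<T\}$. This set is closed under decreasing $i$ and under increasing $j$. It contains every pair with $j-i>L$. Define
$$e(i)=\min\{j:(i,j)\in\mathcal U\},\qquad e^*(j)=\max\{i:(i,j)\in\mathcal U\},$$
$$\alpha(i)=i+e(i),\qquad\beta(j)=j+e^*(j).$$
The maps $e$ and $e^*$ are nondecreasing, and they increase by $p$ when their argument does. So $\alpha$ and $\beta$ are strictly increasing, and they increase by $2p$ over a period.

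If $(i,j)\in\mathcal U$, then $e(i)\le j$ and $e^*(j)\ge i$, so $\alpha(i)\le i+j\le\beta(j)$. Otherwise $e(i)>j$ and $e^*(j)<i$, so $\beta(j)<i+j<\alpha(i)$. Therefore
$$(i,j)\in\mathcal U\iff\alpha(i)\le\beta(j).\tag{6}$$

For each $(i,j)\in\mathcal U$, give weight $\nu(i,j)$ to $[\alpha(i),\beta(j)]$. Give all other intervals weight zero. This system has period $2p$.

Fix $(i,j)\in\mathcal U$. The interval of a pair $(i',j')$ contains $[\alpha(i),\beta(j)]$ exactly when $i'\le i$ and $j'\ge j$. All such pairs are in $\mathcal U$, so (5) gives $G(\alpha(i),\beta(j))=F(i,j)$.

To bound the load at a point $x$, take the largest $i$ with $\alpha(i)\le x$ and the smallest $j$ with $\beta(j)\ge x$. By (6), $(i,j)\in\mathcal U$. Hence $G(x,x)=G(\alpha(i),\beta(j))=F(i,j)<T$.

Since $\alpha(i)\ge2i+1$ and $\beta(j)\le2j-1$, an interval of positive weight has length less than $2(j-i)\le2L$.

Finally, store $e(0)$ and $e^*(0)$, whose absolute values are at most $L+1$. Store the increments of each map over one period in unary, using $2p$ bits per map. A select query on these bits, together with periodicity, evaluates either map in constant time [15]. ∎

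Each circular string carries some overhead, so we also need to bound their number.

**Lemma 1.** $|\mathcal Z_h|=O(M_h\log\sigma/\log2M_h)$.

*Proof.* If $M_h\le\sigma^4$, use $|\mathcal Z_h|\le M_h$ and $\log2M_h\le5\log\sigma$. Otherwise let $q=\frac12\log_\sigma M_h$. The members of $\mathcal Z_h$ are distinct, so at most $2\sigma^q=2\sqrt{M_h}$ of them have length at most $q$. At most $M_h/q$ are longer. ∎

**Proof of Proposition 4.** An integer system of period $P$ is determined by its bag of intervals with left end in $[0,P)$. There are $P$ possible intervals of each length. If the load is at most $T$, their total length is at most $PT$ by (2). So for any $\xi>0$, the number of such systems is at most
$$e^{\xi PT}\prod_{s\ge1}(1-e^{-\xi s})^{-P}=\exp\Big(\xi PT+P\sum_{m\ge1}\frac1{m(e^{\xi m}-1)}\Big)\le\exp\Big(\xi PT+\frac{\pi^2P}{6\xi}\Big).$$
Taking $\xi=T^{-1/2}$ gives at most $e^{3P\sqrt T}$ systems.

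List the members of $\mathcal Z$ by level. For a member of level $h$ and length $p$, apply Proposition 3 with $T=2\tau_h$. Store its letters, its two maps, and the rank of its system in a fixed enumeration. This takes $O(p\log\sigma+p\sqrt{\tau_h}+\log t)$ bits.

Since $\log t=\log M_h+\log\tau_h$, Lemma 1 and $|\mathcal Z_h|\le M_h$ give
$$|\mathcal Z_h|\log t=O(M_h\log\sigma+M_h\log\tau_h).$$
The total is therefore
$$O\Big(\sum_{h\ge0}2^{-h}M\big(\log\sigma+2^{h/2}\sqrt\tau\big)\Big)=O(M\log\sigma+M\sqrt\tau),$$
and $M\sqrt\tau=t/\sqrt\tau$. The decoder answers "infrequent" if there is no match, and otherwise evaluates the containment function at a best match. This is correct by (1) and Proposition 3. ∎

## C Analysis of SQUASK

We use the following standard structures [15, 16].

- **Lists.** A list of nonempty bit strings can be stored in space proportional to their total length, with constant-time access. One marks their starts in a bit array that supports rank and select. An integer $a$ thus costs $O(\log(2+|a|))$ bits. We nest lists only to constant depth.
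- **Sparse bags.** The Elias–Fano code stores at most $m$ elements of an ordered universe of size $U$ in $O(1+m\log(2+U/m))$ bits. The elements in a range can be counted in logarithmic time.
- **Trees.** A binary tree takes $O(1)$ bits per node, with constant-time navigation and numbering of the nodes.
- **Sequences.** A wavelet tree stores $n$ letters in $O(n\log\sigma)$ bits. In time $O(\log\sigma)$ it returns a letter, counts the occurrences of a letter in a prefix, or counts the letters smaller than a given one.
- **Range maxima.** For an array of length $n$, $O(n)$ bits suffice to locate a maximum of any range in constant time, without access to the array.

**Lemma 2.** *Consider an interval system with period $P$ and load at most $Q^2$, where $Q\ge2$. Let $0\le n_0\le n_1$, and let $\mathcal C$ be the set of pairs $(x,y)$ with $0\le x<P$ and $n_0\le y-x\le n_1$. The values $\lfloor G(x,y)\rfloor$ with span in $[n_0,n_1]$ can be stored in*
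$$O\Big(P\log Q+\sum_{(x,y)\in\mathcal C}\log(2+\mu(x,y))\Big)$$
*bits, with query time $O(\log^2Q)$.*

*Proof.* Let $E=\lfloor G\rfloor$. For each pair in $\mathcal C$, store the integer
$$\delta(x,y)=E(x,y)-E(x-1,y)-E(x,y+1)+E(x-1,y+1).$$
The same expression in $G$ equals $\mu(x,y)$. Hence $|\delta-\mu|<2$, and these integers fit in the stated space.

Let $r=\lceil\log Q\rceil$. For each $n\in\{n_1,n_1-r,n_1-2r,\dots\}$ with $n\ge n_0$, store in full one period of the values of $E$ at spans $n$ and $n+1$. This takes $O(Pr+|\mathcal C|)$ bits.

The definition of $\delta$ expresses a value of $E$ through values at the next two spans. So $E(x,y)$ is recovered from the nearest stored spans above it by evaluating $O(r^2)$ pairs of the form $(x-a,y+b)$. ∎

**Lemma 3.** *Let $Q\ge2$, let $\varphi:\{0,1,2,\dots\}\to[0,Q^2]$ be convex and nonincreasing, and let $n$ be a power of two. The values of $\varphi$ on $[n,2n]$ can be stored with error at most 2 in $O(Q)$ bits, with query time $O(\log2n)$.*

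*Proof.* The differences $c(m)=\varphi(m)-\varphi(m+1)$ are nonnegative and nonincreasing, so $c(n)\le Q^2/n$. For a dyadic subinterval $I=[a,b]$ of $[n,2n]$, put
$$\kappa_I=(b-a)\big(c(a)-c(b-1)\big).$$
On $I$, the chord of $\varphi$ differs from $\varphi$ by at most $\kappa_I$. Over the $2^d$ intervals of depth $d$, we have $\sum_I\kappa_I\le(n/2^d)c(n)\le Q^2/2^d$.

Start from $[n,2n]$ and halve an interval whenever $\kappa_I>1$. This stops, because $\kappa_I=0$ when $b-a=1$. Store the resulting tree and the values $\lfloor\varphi(n)\rfloor$ and $\lfloor\varphi(2n)\rfloor$. For each halved interval, also store
$$2\lfloor\varphi((a+b)/2)\rfloor-\lfloor\varphi(a)\rfloor-\lfloor\varphi(b)\rfloor,$$
whose absolute value is at most $2\kappa_I+2$.

A query descends the tree, recovering the rounded values at the endpoints as it goes, and interpolates linearly in a leaf. The error is at most 2.

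A halved interval costs $O(\log(2+\kappa_I))$ bits. If $2^d\le Q$, depth $d$ costs $O(2^d\log(2+Q^2/4^d))$ by concavity of the logarithm. If $2^d>Q$, it costs $O(Q^2/2^d)$, since $\log(2+\kappa)\le2\kappa$ for $\kappa>1$. Both series sum to $O(Q)$. ∎

**Proof of Proposition 5.** For $y-x\ge\Lambda$ the answer is 0. By (2), for $s>0$ the intervals of span at least $s$ have total weight per period
$$W(s)\le PQ^2/s.\tag{7}$$

*Spans below $Q$.* Apply Lemma 2 to the spans in $[0,Q-1]$. An interval of length $\ell\le Q$ and weight $\mu$ satisfies $2+\mu\le(2+Q^2/\ell^2)(1+\mu\ell^2/Q^2)$. Hence
$$\ln(2+\mu)\le\ln(2+Q^2/\ell^2)+\mu\ell/Q.$$
Over one period and all $\ell\le Q$, the first terms sum to $O(PQ)$. The second terms sum to at most $PQ$ by (2). So this part takes $O(PQ)$ bits.

*Longer spans.* For each $j\ge0$ with $8^jQ<\Lambda$, we build a separate structure for the spans in $[s,8s)$, where
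$$s=8^jQ,\qquad w=4^j.$$
There are $O(\log(2+\Lambda/Q))$ such values of $j$.

Let $P'=\lceil P/w\rceil$, and take the grid points $\gamma_u=\lfloor uP/P'\rfloor$ for $u\in\mathbb Z$. The grid has period $P$. If $w\le P$, its gaps lie in $[w/2,w]$. If $w>P$, it consists of the multiples of $P$.

Let $x^-$ be the last grid point at or before $x$, and let $y^+$ be the first grid point at or after $y$. Each is at distance less than $w\le s$ from its argument. Define
$$A(x,y)=\sum_{x^-<a\le x,\ b\ge y}\mu(a,b),\qquad B(x,y)=\sum_{a\le x,\ y\le b<y^+}\mu(a,b).$$
Then
$$G(x,y)=G(x^-,y^+)+A(x,y)+B(x^-,y).\tag{8}$$
We need $A$ and $B$ at spans in $[s,9s)$, and $G$ at pairs of grid points with span in $[s,10s)$.

*The corrections.* For fixed $x$, the value $A(x,x+n)$ is nonincreasing in $n$. An interval counted in $A(x,x+s)$ has span at least $s$, and it is counted for at most $w$ values of $x$. By (7),
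$$\sum_{0\le x<P}A(x,x+s)\le wW(s)\le PQ/2^j.$$

For each $x\in[0,P)$ and each integer $c$ with $1\le c\le A(x,x+s)$, record the pair $(x,n)$, where $n$ is the largest span in $[s,9s)$ with $A(x,x+n)\ge c$. Then $\lfloor A(x,y)\rfloor$ is the number of recorded pairs $(x,n)$ with $n\ge y-x$.

There are at most $PQ/2^j$ pairs, in a lexicographically ordered universe of size $8Ps$. As a sparse bag they take $O(1+(j+1)PQ/2^j)$ bits. The function $B$ is stored in the same way, with left and right exchanged.

*Grid values when $w\le P$.* Replace each interval by the range of indices of the grid points it contains, and drop it if it contains none. This gives a system of period $P'\le2P/w$ and load at most $Q^2$. Its containment function is $(u,v)\mapsto G(\gamma_u,\gamma_v)$.

We need this function for $s/w\le v-u\le20s/w$. The number of such pairs per period is $O(Ps/w^2)=O(PQ/2^j)$. Their weights come from original intervals of span at least $s/2$, so by (7) they sum to at most $2PQ/8^j$. Since $\log(2+\mu)\le1+\mu$, Lemma 2 uses $O(PQ/2^j)$ bits.

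*Grid values when $w>P$.* Now $G(\gamma_u,\gamma_v)=\varphi(v-u)$, where $\varphi(m)=G(0,mP)$. This function is nonincreasing, with values in $[0,Q^2]$. It is also convex. Indeed, by periodicity,
$$\varphi(m)-2\varphi(m+1)+\varphi(m+2)=\sum_{-P<a\le0}\ \sum_{mP\le b<(m+1)P}\mu(a,b)\ge0.$$
We need $\varphi$ on $[s/P,10s/P)$, where $s/P>1$. Five ranges $[n,2n]$, with $n$ a power of two, cover this set. Lemma 3 therefore uses $O(Q)$ bits.

*Total.* The structure for $j$ takes $O((j+1)PQ/2^j+Q)$ bits, and summing over $j$ gives the stated space. A query uses only one structure. The three terms of (8) have errors at most 2, 1 and 1, and each is obtained within the stated time. ∎

**Proof of Proposition 6.**

*Correctness.* By (1), Step 1 never rejects a string of support at least $\tau$, and Proposition 3 applies to a best match. Proposition 5 then gives $|\lambda v/16-o(K)|\le\lambda/4$. After rounding, the error is at most $\lambda/4+1/2<\lambda$.

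*Size of the records.* At level $h$, the scaled system has load at most $32\cdot2^hR$. We may therefore take $Q_h=\lceil\sqrt{32\cdot2^hR}\,\rceil$. Let $J=\log(2+L/\sqrt R)$.

A circular string of level $h$ and length $p$ has a table of $O(Q_h(p+J))$ bits. This bound also covers its two maps, since $\log L\le J+\log\sqrt R$. We have
$$J\le\Gamma\log2M\qquad\text{and}\qquad\log2M=h+\log2M_h\le(1+h)\log2M_h.$$
By Lemma 1, the total size of the records is
$$O\Big(\sum_hQ_h\big(M_h+|\mathcal Z_h|J\big)\Big)=O\Big(\Gamma M\sqrt R\log\sigma\sum_{h\ge0}\frac{1+h}{2^{h/2}}\Big)=O(\Gamma M\sqrt R\log\sigma).$$

*Finding a best match.* The set $\mathcal Z$ has at most $2M$ positions. Its members are primitive and distinct up to rotation, so the infinite strings $z_iz_{i+1}\cdots$ are pairwise distinct. Sort the positions by these strings, and store the preceding letters $z_{i-1}$ in a wavelet tree. This is the extended Burrows–Wheeler transform [10].

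Prepending a common letter preserves the order. So the wavelet tree takes us from the rank of position $i$ to the rank of position $i-1$ in time $O(\log\sigma)$. Backward search [17] finds the range of positions at which $K$ occurs in time $O(k\log\sigma)$. A range maximum query on their levels selects a best match.

To identify the selected position, mark every $\lceil\log2M\rceil$-th position of each circular string, starting from position 0. Record the marks in a bit array indexed by rank. For each mark, store the number of its string and its offset in $O(\log2M)$ bits. At most $\lceil\log2M\rceil$ backward steps lead from any position to a mark.

By Lemma 1,
$$|\mathcal Z|\log2M=O\Big(\sum_h(1+h)M_h\log\sigma\Big)=O(M\log\sigma).$$
So the whole index takes $O(M\log\sigma)$ bits. Since $\sigma\le t$, identifying the position takes time $O(\log^2t)$, as does the table lookup.

*Construction.* The miniatures, interval systems and tables are all given by explicit procedures on polynomially many substrings and pairs of positions. They can be computed deterministically in polynomial time. ∎

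## D Analysis of the Lower Bound

**Proof of Proposition 7.** We give two families of datasets. Within each family, no two datasets can share a summary. Each dataset is padded to exactly $t$ letters with reads of length one, which do not affect the supports we consider.

*The first term.* Let $\ell=\lceil2\log M\rceil$ and $n=\lfloor M/(2\ell)\rfloor$. Then $\ell\le L$ and $n\ge M/(4\ell)$. Choose any $n$ distinct strings of length $\ell$, and take $2\tau$ copies of each as reads.

For two different choices, some string has support $2\tau$ in one dataset and 0 in the other. No answer is valid for both. The logarithm of the number of choices is
$$\log\binom{\sigma^\ell}{n}\ge n(\ell\log\sigma-\log n)\ge\frac{n\ell\log\sigma}2\ge\frac{M\log\sigma}8.$$

*The second term.* Let $Q=\lceil\sqrt R\rceil\le2\sqrt R$. Let $p=2^q$ be the largest power of two that is at most $M/321$. Then $p\ge2$ and $p\ge M/642$.

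Take a binary de Bruijn circular string $z$ of order $q$. The strings $v_i=z[i,i+q)$, for $i\in\mathbb Z_p$, list the nodes of the binary de Bruijn graph along a Hamiltonian cycle. Besides $v_{j+1}$, the node $v_j$ has exactly one other out-neighbor, which we write $v_{\psi(j)}$. We call the edge to it a *jump*. All in-degrees are two, so $\psi$ is a permutation of $\mathbb Z_p$.

For $i\le j$, the *segment* $(i,j)$ is the walk $v_i,v_{i+1},\dots,v_j$. We identify $(i,j)$ with $(i+p,j+p)$. Initially, give the segment multiplicity $m(i,j)=4\lambda$ if $j-i<4Q$, and 0 otherwise.

A *test pair* is a pair $(x,y)$ with $x\in[0,p)$ even, $y$ odd and $3\le y-x\le2Q+1$. There are $pQ/2$ test pairs. To *switch* a test pair:

- add $2\lambda$ to $m(x,y)$ and to $m(x+1,y-1)$;
- subtract $2\lambda$ from $m(x,y-1)$ and from $m(x+1,y)$.

Different switches change disjoint sets of segments. Switch any subset of the test pairs. Every segment with $j-i<4Q$ keeps multiplicity at least $2\lambda$. Every residue modulo $p$ remains the start of $16\lambda Q$ segments and the end of $16\lambda Q$ segments. The total number of nodes in the segments also stays the same, namely
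$$8\lambda pQ(4Q+1)\le40\lambda pQ^2\le160p\tau.$$

*Joining the segments into reads.* Form a directed multigraph on $\mathbb Z_p$ with an arc from $i$ to $\psi(j)$ for each copy of the segment $(i,j)$. Since $\psi$ is a permutation, in-degrees equal out-degrees. The multigraph is weakly connected, because the segments $(i,i+1)$ and $(i+1,i+1)$ give arcs from $i$ and from $i+1$ to the same vertex.

It therefore has an Euler tour. This tour joins all the segments into a single walk in the de Bruijn graph, with a jump between consecutive segments.

Cut the walk at jumps, ending each piece at the first jump at which it has at least $q$ nodes. A piece with $n$ nodes spells a read of $n+q-1$ letters. So each read has length at most $2q+4Q\le L$. Every read except possibly the last has at most twice as many letters as nodes. The total number of letters is at most $320p\tau+q\le321p\tau\le t$.

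*Recovering the switches.* For a test pair $(x,y)$, let $K_{x,y}=z[x,y+q)$. Its occurrences in the reads correspond to the subwalks $v_x,\dots,v_y$. Such a subwalk uses no jump, so it lies inside one segment. Hence, with $m$ extended periodically to all integer pairs,
$$o(K_{x,y})=\sum_{i\le x,\ j\ge y}m(i,j).$$
The pairs $(x-a,y+b)$ with $0\le a,b<Q$ have span at most $4Q-1$. Thus $o(K_{x,y})\ge2\lambda Q^2\ge\tau$, and the decoder must return an integer for $K_{x,y}$.

A switch at $(x',y')$, or any periodic copy of it, changes this sum by
$$2\lambda\big(\mathbf 1[x'\le x]-\mathbf 1[x'+1\le x]\big)\big(\mathbf 1[y'\ge y]-\mathbf 1[y'-1\ge y]\big)=2\lambda\,\mathbf 1[(x',y')=(x,y)].$$
So $o(K_{x,y})$ takes one of two values $2\lambda$ apart, according to whether $(x,y)$ was switched. An answer with error less than $\lambda$ distinguishes the two.

A summary therefore determines the set of switches. There are $2^{pQ/2}$ such sets, and $pQ/2\ge M\sqrt R/1284$.

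In each family, some dataset needs a number of bits at least the logarithm of the family's size, minus one. The larger of the two bounds is $\Omega(M\log\sigma+M\sqrt R)$. ∎
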